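# PAC Learning of Mildly Context-Sensitive Grammars from Raw Text

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-training bound of Dasgupta, Littman and McAllester is motivated by stochastic grammars, in which a phrase is independent of its context given its category. The bound presupposes that someone has located the phrases. Here we show that the phrases can themselves be learned from raw sentences, even when they are discontinuous. For every fixed fan-out, we give a polynomial-time algorithm that learns the joint distribution of sentences and parse trees of a binary stochastic linear context-free rewriting system. The algorithm needs two rank conditions on the rules that mention words, and no condition on the other rules. The conditions hold after a small random perturbation of any grammar whose vocabulary exceeds its number of categories by a sufficient constant factor.

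## 1 Introduction

This paper is about learning syntax from unlabeled data. The learner sees sentences drawn from an unknown stochastic grammar, with no labels, brackets or seed rules. It must discover which groups of words form phrases and how phrases combine. We give a PAC-style guarantee for this task which covers both sample size and running time.

Dasgupta, Littman and McAllester (2001) showed that when two views of an instance are independent given its label, agreement on unlabeled data certifies accuracy. Their motivating example is a phrase and its context in a stochastic context-free grammar. But a grammar makes these views independent only for true phrases. An arbitrary group of words may cut across several phrases, and raw text does not say which groups are which. Their example therefore leaves open whether the two views can be found without supervision.

Nothing in the example requires a phrase to be contiguous, and natural languages have crossing dependencies beyond the reach of context-free grammars (Shieber, 1985). The standard remedy is the *linear context-free rewriting system*, or multiple context-free grammar (Vijay-Shanker, Weir and Joshi, 1987; Seki et al., 1991). Here a phrase may have up to $f$ separate pieces. Taking $f=1$ gives the context-free languages, and $f=2$ includes the tree-adjoining languages. Such formalisms are called mildly context-sensitive.

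In practice grammars are induced by local optimization of likelihood (Lari and Young, 1990; Yang, Levy and Kim, 2023), with no guarantee. Some assumption is needed, since learning even finite-state sources is as hard as learning noisy parities (Kearns et al., 1994). Rank conditions remove this obstacle for hidden Markov models (Mossel and Roch, 2005; Hsu, Kakade and Zhang, 2009), and for grammars whose trees are observed (Cohen et al., 2012). Hsu, Kakade and Liang (2012) identified the hidden, varying tree as the central difficulty, and overcame it for restricted parsing models. Bailly et al. (2013) cast the problem as low-rank matrix completion. Parley, Cagnetta and Wyart (2026) study random context-free grammars of uniform depth.

A second line of work uses the substitutability of phrases. It gives PAC learning of certain unambiguous context-free languages (Clark, 2006) and identification in the limit of substitutable multiple context-free languages (Yoshinaka, 2011). Closest to our goal are Clark and Fijalkow (2020) and Clark (2021). They recover parse distributions from strings for restricted context-free and well-nested multiple context-free grammars, respectively. Their guarantee is consistency in the limit. We know of no earlier polynomial bound on time and sample size for recovering discontinuous parses from strings.

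Our algorithm bootstraps. It first extracts a few rules from three-word sentences. It then uses the rules it knows to design statistics in which every parse but one either cancels or has a known value. The remaining parse reveals a new rule. The first step adapts tensor scaling (Bürgisser et al., 2018); the connection between scaling and slice rank behind it is due to Blasiak et al. (2017) and Derksen (2022). Our treatment of perturbed grammars is in the spirit of Bhaskara et al. (2014).

## 2 The Main Result

Fix $f\ge1$. A *block* of a set of positions is a maximal run of consecutive positions, and the *fan-out* of the set is its number of blocks. A *parse* of a sentence of $\ell\ge2$ words is a rooted binary tree with leaves $1,\dots,\ell$, in which the leaves under each node have fan-out at most $f$. Internal nodes are called *phrases*. Of two children, the first is the one that begins first.

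The *shape* of a phrase records whether it is the root, which children are leaves, the order of the children's blocks, and which consecutive blocks touch. The number of shapes depends only on $f$.

A grammar has $n$ words, a start category used only at the root, and $m\ge8$ categories for each fan-out. A *rule* rewrites a category by choosing a shape and a word or category for each child. The rule probabilities of each category sum to one. Rewriting from the start category yields a sentence $w$ and a parse $t$ with probability $P(w,t)$, where the categories have been summed out. The learner sees only $w$. A derivation that never ends counts as an infinitely long sentence.

Identify words with the basis vectors of $V=\mathbb R^n$, and the categories of fan-out $j$ with the basis vectors $e_1,\dots,e_m$ of $N_j=\mathbb R^m$. The rules of shape $s$ form a bilinear map $T_s$ from the children's spaces to the parent's space, which is $\mathbb R$ at the root. If we put vectors $v_1,\dots,v_\ell$ at the leaves of a parse and apply these maps, we obtain a number, the *value* of the parse. The sum of the values of all parses is

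$$F(v_1,\dots,v_\ell)=\sum_{|w|=\ell}P(w)\prod_i v_i(w_i),$$

which can be estimated from raw text. Changing coordinates in the spaces $N_j$ changes no value.

There are three kinds of shapes.

- A *pair* joins two words. Below the root we write $Q_1(a,b)\in N_1$ for adjacent words and $Q_2(a,b)\in N_2$ for separated words.
- An *attachment* joins a word to a phrase, and we regard $T_s(v)$ as a matrix acting on the phrase. At the root the word is first, interior or last, giving row vectors $R_1(v),R_2(v),R_3(v)$. Below the root the word starts a new block (an *opening*), lengthens a block (an *extension*), or fills a gap (a *closing*). There are $2f^2+f-1\le3f^2$ non-root attachment shapes.
- A *merge* joins two phrases.

Write $Q(a,b)=(Q_1(a,b),Q_2(a,b),Q_1(b,a),Q_2(b,a))\in\mathbb R^{4m}$. When $f=1$, delete $Q_2$, $R_2$, openings and closings throughout. Tensors and tuples of matrices carry the Euclidean norm of their entries.

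For $0<\sigma\le1$, call the grammar *$\sigma$-nondegenerate* if the following hold.

**(N1)** For every tuple $Z$ of matrices $Z_s$ of rank at most 16, one for each attachment shape, the functional $v\mapsto\sum_s\langle Z_s,T_s(v)\rangle$ has norm at least $\sigma\|Z\|$.

**(N2)** For every unit $y\in\mathbb R^{4m}$, the bilinear form $y\cdot Q$ has at least $400f^2m$ singular values of size at least $\sigma$.

Roughly, (N1) says that different ways of attaching to a phrase use different mixtures of words. Condition (N2) says that two-word phrases have more lexical variety than the categories alone could carry. We have not optimized the constants. We count real arithmetic, Gaussian sampling and singular value decomposition as polynomial-time operations.

**Theorem 1** *For each fixed $f$ there is a randomized algorithm with the following property. It is given $m,\sigma,L,\epsilon,\delta$ and i.i.d. sentences from a $\sigma$-nondegenerate grammar. With time and sample size polynomial in $n,1/\sigma,L,1/\epsilon,1/\delta$, it outputs a grammar of the same size with real weights. With probability at least $1-\delta$, the values $\widehat P$ of this grammar satisfy*

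$$\sum_{|w|\le L}\ \sum_t\ \bigl|\widehat P(w,t)-P(w,t)\bigr|\ \le\ \epsilon.$$

*The algorithm uses only the frequencies of sentences of at most $3f+2$ words.*

The sum runs over parses as well as sentences, so the learner recovers the distribution of trees that it never sees. The grammar may be recursive and highly ambiguous, and its merge rules are arbitrary. Section 6 shows that when $n\ge1300f^2m$, a small random perturbation makes any grammar nondegenerate.

The theorem also covers grammars that generate word classes, which then emit words. Suppose the grammar over classes is $\sigma$-nondegenerate and the emission matrix has full column rank, with least singular value $\sigma'$. Then the grammar over words is $\sigma\sigma'^2$-nondegenerate.

Categories are recovered only up to a change of coordinates, and this is unavoidable. If all rule probabilities are positive, any change near the identity that fixes the all-ones vector gives another stochastic grammar with the same $P(w,t)$.

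## 3 The Analysis

A three-word sentence has three parses, so

$$F(a,b,c)=R_1(a)Q_1(b,c)+R_2(b)Q_2(a,c)+R_3(c)Q_1(a,b).\tag{1}$$

This tensor vanishes on $U_1\times U_2\times U_3$, where $U_i=\ker R_i$. Our first lemma finds large subspaces with nearly the same property.

**Lemma 2** *Let a tensor $G$ vanish on $U_1\times U_2\times U_3$, where each $U_i$ has codimension at most $m$. Suppose we are given $\widehat G$ with $\|\widehat G\|\le1$ and $\|\widehat G-G\|\le\eta<1$. In time polynomial in $n$ and $\log(1/\eta)$ we can find $W_1,W_2,W_3$, of total codimension at most $20m$, on whose product $G$ has norm at most $3\eta^{1/4}$.*

*Proof.* We maintain invertible contractions $C_1,C_2,C_3$, initially the identity, and the tensor $H(a,b,c)=\widehat G(C_1a,C_2b,C_3c)$.

Splitting the $i$th argument along $C_i^{-1}U_i$ and its orthogonal complement cuts $H$ into eight orthogonal parts. The part on $\prod_iC_i^{-1}U_i$ has norm at most $\eta$. So some orthogonal projection $\Pi$ of rank $m$, applied to some argument $i$, retains squared norm at least $(\|H\|^2-\eta^2)/3$. We find the best such $i$ and $\Pi$ by singular value decomposition, and replace $C_i$ by $C_i(I-\Pi/2)$. This lowers $\|H\|^2$ by at least $(\|H\|^2-\eta^2)/4$. After $r=\lceil\log_{4/3}\eta^{-2}\rceil$ rounds, $\|H\|\le\sqrt2\,\eta$.

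The singular values of the three $C_i$ are at most one and have product $2^{-mr}$. Hence at most $20m$ of them are below $2^{-r/20}$. Let $W_i$ be spanned by the left singular vectors of $C_i$ for the remaining values. On $W_1\times W_2\times W_3$, the norm of $\widehat G$ is at most $\sqrt2\,\eta\,2^{3r/20}\le2\eta^{1/4}$. Passing to $G$ adds at most $\eta$. ∎

From now on a quantity is *bounded* if it is at most $(n/\sigma\delta)^c$, where $c$ depends only on $f$. A matrix is *well conditioned* if it has full rank and both it and its pseudoinverse have bounded norm. *With high probability* means with failure probability at most $\delta/n^{c'}$, where any constant $c'$ can be obtained by increasing $c$. We need a standard net argument.

**Lemma 3** *Let $B\ge1$ and $\kappa,\gamma\in(0,1]$. Suppose a set $\mathcal Z$ contains an $r$-net of size at most $(B/r)^p$ for every $r\le1$. Let $\Phi$ be a random linear map with $\Pr(\|\Phi z\|\le r)\le(r/\kappa)^{2p}$ for all $z\in\mathcal Z$ and $r>0$. Then the probability that $\|\Phi\|\le B$ and $\|\Phi z\|\le\gamma\kappa^2/(4B^2)$ for some $z\in\mathcal Z$ is at most $\gamma$.*

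*Proof.* Put $r=\gamma\kappa^2/(4B^2)$. On this event some point of an $(r/B)$-net has $\|\Phi z\|\le2r$. The union bound gives $(B^2/r)^p(2r/\kappa)^{2p}=\gamma^p$. ∎

The hypothesis on $\Phi$ holds if $\Phi z$ has $2p$ independent orthonormal coordinates with densities at most $1/(2\kappa)$. In particular, it holds for a Gaussian whose covariance has $2p$ eigenvalues of size at least $\kappa^2$. An $m\times m$ matrix of rank at most 16 and norm at most one is a product of an $m\times16$ and a $16\times m$ matrix with entries in $[-1,1]$. Each such matrix therefore contributes at most $32m$ to $p$, with $B$ bounded.

We next construct the vectors at which $F$ will be evaluated. Call a list $b_1,\dots,b_q$ of bounded vectors *free* if there is a $\tau\le1$, with $1/\tau$ bounded, such that

$$\Bigl\|\sum_s\langle Z_s,T_s(\cdot)\rangle+\sum_{i=1}^q y_i\cdot Q(b_i,\cdot)\Bigr\|\ \ge\ \tau\,\|(Z,y_1,\dots,y_q)\|\tag{2}$$

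for all $Z$ as in (N1) and all $y_i\in\mathbb R^{4m}$. The empty list is free by (N1). Well-conditioned changes of coordinates preserve freeness.

**Lemma 4** *Let $b_1,\dots,b_q$ be free, with $q<12f$. Let $b_{q+1}$ be a fixed bounded vector plus a standard Gaussian in a subspace of codimension at most $100f^2m$. Then with high probability $b_1,\dots,b_{q+1}$ is free.*

*Proof.* Let $\Phi$ map a tuple $z=(Z,y_1,\dots,y_{q+1})$ to the functional in (2). With high probability $b_{q+1}$ is bounded, and so $\|\Phi\|\le B$ for a bounded $B\ge1$.

If $z$ is a unit tuple with $\|y_{q+1}\|\le\tau/(4B)$, then (2) gives $\|\Phi z\|\ge\tau/2-\tau/4$. For any other unit tuple $\Phi z$ is Gaussian. By (N2), its covariance has at least $300f^2m$ eigenvalues of size at least $(\sigma\tau/4B)^2$. Since $3m+96f^2m+48fm\le150f^2m$, Lemma 3 applies with $p=150f^2m$. ∎

Fix a free list, a set $\mathcal K$ of non-root attachment shapes, and a set $J$ of eight category indices. The *probes* of a vector $v$ are the following linear functionals:

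- the entries of $R_1(v),R_2(v),R_3(v)$;
- for $s\in\mathcal K$, the entries of $T_s(v)$ whose row or column is in $J$;
- the entries of $Q(b,v)$ for each $b$ in the list.

Our lists have length at most $12f$, so there are at most $100f^2m$ probes. By (2), the map from $v$ to its probes is onto and well conditioned. To *draw* a vector with prescribed probes, take the solution of least norm, add a standard Gaussian in the kernel, and append the result to the list. Lemma 4 keeps the list free.

We always prescribe $R_2=R_3=0$, so drawn vectors lie in $U=U_2\cap U_3$. Drawing therefore requires knowing the other probes only on $U$. A vector of $U$ can be attached at the root, with nonzero value, only from the first position.

We use drawn vectors to imitate phrases and contexts of chosen categories.

A *stem* of fan-out $j$, with tag $\alpha$ and category $X$, consists of vectors $b_0,\dots,b_j$. In the sentence, $b_0b_1$ is the first block and each later vector is a further block. Let $(X_1,\dots,X_j)=(\alpha,\dots,\alpha,X)$. We prescribe $Q_1(b_0,b_1)=e_{X_1}$. For $i\ge2$, the probes of $T_s(b_i)$ are those of $e_{X_i}e_\alpha^\top$, where $s$ is the opening that adds a last block to $i-1$ blocks.

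A *frame* of fan-out $k$, with tag $\beta$ and category $Y$, consists of vectors $c_1,\dots,c_k$. In the sentence, $c_1$ comes first, and $c_2,\dots,c_k$ fill the gaps of the enclosed phrase from left to right. Let $(Y_1,\dots,Y_k)=(\beta,\dots,\beta,Y)$. We prescribe $R_1(c_1)=e_{Y_1}^\top$. For $i\ge2$, the probes of $T_s(c_i)$ are those of $e_\beta e_{Y_i}^\top$, where $s$ is the closing that fills the last gap of $i$ blocks.

All other probes are prescribed to be zero. A *scaffold* is a set of stems and frames drawn in one list for use in one sentence. Its tags are distinct elements of $J$ and differ from all of its categories. A vector $v$ is *quiet* for a scaffold if $Q(b,v)=0$ for every scaffold vector $b$, and

$$T_s(v)e_\alpha=0,\qquad e_\beta^\top T_s(v)=0$$

for all $s\in\mathcal K$, stem tags $\alpha$ and frame tags $\beta$.

Let $\mathcal K_j$ be the set of non-root attachment shapes in which the parent or the child phrase has fan-out less than $j$.

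**Lemma 5** *Take $\mathcal K=\mathcal K_j$ and a scaffold with one stem and one frame, both of fan-out $j$. Fill the other positions with quiet vectors, with $Q=0$ on any two of them. Then a parse of nonzero value either attaches a vector outside $U$ at the root, or builds the stem, attaches the quiet vectors in some order, and then attaches $c_k,\dots,c_1$, where $k=j$. In the second case its value is the $(Y,X)$ entry of the product of the quiet vectors' attachment matrices.*

*Proof.* The only pair with nonzero value is $b_0b_1$. A merge has a pair below each child, so the parse has no merge. It consists of this pair and a sequence of attachments.

Suppose it has built $b_0,\dots,b_i$ with $i<j$. This phrase has value $e_\alpha$, and the next shape $s$ lies in $\mathcal K_j$. Among shapes acting on fan-out $i$, the column $T_s(u)e_\alpha$ is nonzero only for $u=b_{i+1}$. So the whole stem is built first, with value $e_X$.

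If the root attaches a vector of $U$, that vector is $c_1$. Suppose the top attachments are $c_1,\dots,c_i$ with $i<j$. Together they apply $e_\beta^\top$ to a phrase of fan-out $i$, whose shape $s$ lies in $\mathcal K_j$. The row $e_\beta^\top T_s(u)$ is nonzero only for $u=c_{i+1}$. So the whole frame comes last, and it applies $e_Y^\top$. ∎

**Lemma 6** *Take three scaffolds in one free list, with disjoint tags. Given a bounded $v$ and its probes, we can compute bounded vectors with $v=v_1+v_2+v_3$, where $v_g$ is quiet for scaffold $g$ and $v_2,v_3\in U$. A probe that vanishes on $v$ vanishes on each $v_g$.*

*Proof.* A matrix entry has one row and one column, so at most two scaffolds require any given probe to vanish. Assign each probe to a scaffold that does not, and assign the root probes to the first. For $g=2,3$, let $v_g$ be the vector of least norm that agrees with $v$ on the probes assigned to $g$ and is zero on the rest. Put $v_1=v-v_2-v_3$. ∎

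## 4 A Bootstrapping Algorithm

Suppose the empirical sentence probabilities have Euclidean error at most $\eta$. We take $J=\{1,\dots,8\}$ except in Step 5. This leaves six tags for three scaffolds, whatever the categories $X$ and $Y$ are.

**Step 1: root attachments, and pairs on $U$.** Apply Lemma 2 to the three-word tensor. Take a unit $b\in W_2$, and restrict $a$ to $W_1\cap U_1$ and $c$ to $W_3\cap U_3$. Then (1) reduces to $R_2(b)Q_2(a,c)$. The restrictions have total codimension at most $22m$, so by (N2) this form still has a singular value of at least $\sigma\|R_2(b)\|$. Hence $\|R_2(b)\|\le3\eta^{1/4}/\sigma$. The same bound holds for $R_1$ on $W_1$ and for $R_3$ on $W_3$.

It follows that on $W_1\times V\times W_3$ the empirical tensor is within a bounded multiple of $\eta^{1/4}$ of $R_2(b)Q_2(a,c)$. View the latter as a matrix with rows indexed by $b$. It has rank $m$ and column space $U_2^\perp$, and its $m$th singular value is at least $\sigma^2$ by (N1) and (N2). A singular value decomposition therefore approximates an orthonormal basis of $U_2^\perp$. We treat $U_1^\perp$ and $U_3^\perp$ in the same way.

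We describe the rest of the algorithm as an *exact run*, which has exact orthonormal bases of these spaces and exact values of $F$. Section 5 accounts for the errors.

Choose coordinates on $N_1$ in which the entries of $R_1$ are the basis of $U_1^\perp$. Choose provisional coordinates on $N_2$ in the same way from $R_2$. Now solve (1) four times.

1. For $b\in U_2$ and $c\in U_3$ it reads $R_1(a)Q_1(b,c)$. This gives $Q_1$ on $U_2\times U_3$, which contains $U\times U$.
2. For $a,b\in U_1\cap U$ it reads $R_3(c)Q_1(a,b)$. This gives $R_3$.
3. For $a\in U_1$ and $b\in U_2$ it has the same form. This gives $Q_1$ on $U_1\times U_2$.
4. For $a,c\in U$ and $b\in U_1$, its first term is known and its last is zero. This gives $Q_2$ on $U\times U$.

The coordinate changes and all four systems are well conditioned by (N1) and (N2).

**Step 2: attachments on $U$.** For $j=1,\dots,f$ do the following, with $\mathcal K=\mathcal K_j$. By induction, coordinates on $N_1,\dots,N_j$ are fixed and the shapes in $\mathcal K_j$ are known on $U$. The vector $v$ ranges over the projections of the words onto $U$.

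*(a) Extensions.* Let $s$ be an extension of fan-out $j$. For each $X,Y$, draw three scaffolds as in Lemma 5 and split $v$ by Lemma 6. Place $v_g$ in scaffold $g$ so that it extends the stem by shape $s$. By Lemma 5, $F$ then equals $e_Y^\top T_s(v_g)e_X$. Summing over $g$ gives the $(Y,X)$ entry of $T_s(v)$.

*(b) Openings and closings, if $j<f$.* These lead into and out of $N_{j+1}$, so we first measure their products.

Take independent standard Gaussians $a_1,\dots,a_4$ in the kernel of the probes of the empty list. Then take independent standard Gaussians $d_1,\dots,d_4$ in the kernel of the probes of the list $a_1,\dots,a_4$. The eight vectors form a free list by Lemma 4. Each triple of scaffolds below is drawn as a continuation of this list, so all eight vectors are quiet for it.

Let $s$ be an opening from fan-out $j$, and $s'$ a closing to fan-out $j$. Suppose $Q(d_i,v)=0$. Split $v$, and arrange each sentence so that $v_g$ opens a block by shape $s$ and $d_i$ then closes a gap by shape $s'$. Lemma 5 leaves this parse and one other, which attaches $d_i$ before $v_g$. Since $d_i$ touches a block of the stem, that parse never exceeds fan-out $j$. Its shapes are in $\mathcal K_j$ or were learned in (a), so we can subtract its value. The same argument applies with $a_i$ opening and $v$ closing. Thus we can measure

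$$T_{s'}(d_i)T_s(v)\ \text{ if }Q(d_i,v)=0,\qquad T_{s'}(v)T_s(a_i)\ \text{ if }Q(a_i,v)=0.\tag{3}$$

Fix one such opening $o$ and closing $o'$. For $i=1,3$ put

$$A_i=\bigl(T_o(a_i)\ \ T_o(a_{i+1})\bigr),\qquad D_i=\begin{pmatrix}T_{o'}(d_i)\\T_{o'}(d_{i+1})\end{pmatrix}.$$

These are well conditioned with high probability. Indeed, for unit $x,y$, the standard deviation of $y^\top T_{o'}(d_i)x$ is the distance from the functional $y^\top T_{o'}(\cdot)x$ to the span of the probes. Since $o'\notin\mathcal K_j$, this is at least $\tau$ by (2). So $D_ix$ is a Gaussian in $\mathbb R^{2m}$ with covariance at least $\tau^2I$, and Lemma 3 applies with $p=m$. The argument for $A_i^\top$ is the same.

Let $A=(A_1\ A_3)$, and let $D$ stack $D_1$ on $D_3$. Since $Q(d_i,a_h)=0$ for all $i,h$, (3) gives the rank-$m$ matrix $DA$. Let the columns of $O$ be an orthonormal basis of its column space. We adopt the well-conditioned coordinates $x\maps O^\top Dx$ on $N_{j+1}$. In them $D$ and $A$ become the known matrices $O$ and $O^\top DA$.

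Now let $v$ be arbitrary in $U$. Let $v''\in U$ be the vector of least norm that agrees with $v$ on $Q(d_1,\cdot)$ and $Q(d_2,\cdot)$ and has all other probes zero. Put $v'=v-v''$. Then (3) gives $D_1T_s(v')$ and $D_3T_s(v'')$, and hence $T_s(v)$, for every opening $s$. Closings are obtained in the same way from $A_1$ and $A_3$.

Throughout this step $Q_2$ and $R_2$ serve only as probes, so their provisional coordinates suffice. A list has at most $8+3(2f+1)\le12f$ vectors when $f\ge2$, and at most nine when $f=1$.

**Step 3: all pairs.** Let $\mathcal K$ contain every non-root attachment shape. Take a frame of fan-out $k\in\{1,2\}$ and a quiet $b\in U$. Let the frame enclose $b$ and an arbitrary $v\in V$, in either order.

Every pair of nonzero value contains $v$, so a parse of nonzero value has exactly one pair. Its root attaches a vector of $U$, which must be $c_1$. If $k=2$, the next attachment down is $c_2$, because $b$ is quiet. So $F$ equals the $Y$th entry of $Q_k(b,v)$ or $Q_k(v,b)$. With Lemma 6 this gives $Q$ on $U\times V$.

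Comparing the two versions of $Q_2$ on $U\times U$ gives the change from provisional to final coordinates, by a system that is well conditioned by (N2). We convert $R_2$ accordingly.

For $a\in U$ the last two terms of (1) are now known. Since $R_1$ is onto and well conditioned on $U$, we obtain $Q_1$ on $V\times V$. Then (1) gives $Q_2$ on $V\times V$. The root pair rules are the probabilities of two-word sentences.

**Step 4: all attachments.** Repeat Step 2 with $v$ ranging over the words, keeping the same $a_i$, $d_i$ and coordinates. By induction on $j$, the shapes in $\mathcal K_j$ are known on $V$, so the probes of $v$ are available.

After splitting, at most one vector in each sentence lies outside $U$. By Lemma 5, the only new parses are those that attach this vector at the root. Such a parse has one pair and no merge. It consists of a root attachment, a pair, and attachments of vectors in $U$, all of which are known. We subtract its value and proceed as before.

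**Step 5: merges.** Let a merge $s$ have children of fan-outs $j,j'$ and a parent of fan-out $k$. Set $k=0$ if the parent is the root. Define the *size* of $s$ to be $j+j'+2+k\le3f+2$. We learn merges in order of size.

To find $e_Y^\top T_s(e_X,e_{X'})$, let $J$ contain $X,X',Y$ and three tags, and let $\mathcal K$ contain every non-root attachment shape. Draw two stems, of categories $X$ and $X'$, and interleave them according to $s$. Enclose them in a frame of category $Y$; if $k=0$, omit the frame and $Y$. The length of this sentence is the size of $s$, and the intended parse has the value we seek.

We claim that every other parse has value zero or a known value. Only the two pairs that begin the stems are nonzero, so a parse of nonzero value has at most one merge. If it has none, its value is known. Suppose it has a merge $s'$.

A child of this merge with $h$ leaves contains an adjacent pair. Its fan-out is therefore at most $h-1$, with equality only if all its attachments are openings. If $h\ge1$ leaves are attached above the merge, the root attachment is from the first position. The merge then has fan-out at most $h$, with equality only if the other attachments above it are closings. So $s'$ is no larger than $s$. If it is smaller, the value of the parse is known.

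If the sizes are equal, there are only openings below the merge, and only closings between it and the root. The only opening that acts nontrivially on an unfinished stem is that of its next vector. None acts nontrivially on a finished stem, because the columns $X$ and $X'$ of every opening were prescribed to be zero. So each child is an initial part of a stem.

In the same way, row $Y$ of every closing is zero, so the vectors above the merge form an initial part of the frame. When there is no frame, $R_1$ vanishes on every vector and there is nothing above the merge. These parts cover the whole sentence. Hence they are complete, and the parse is the intended one.

Subtracting the known values from $F$ gives the required entry. This completes the exact run, which has recovered every $T_s$ in well-conditioned coordinates.

## 5 Bounding Total Error

We use two standard perturbation bounds (Stewart and Sun, 1990). Let $H$ have least nonzero singular value $\gamma$, and let $\widehat H-H$ have operator norm at most $\xi\le\gamma/2$. If $H$ has full rank, the pseudoinverses differ by at most $4\xi/\gamma^2$. If $H$ has rank $m$, any orthonormal basis of the top $m$ left singular space of $\widehat H$ is within $4\xi/\gamma$ of some orthonormal basis of the column space of $H$.

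*Proof of Theorem 1.* The empirical distribution of a sample $S$ has expected squared Euclidean error at most $1/|S|$. With probability at least $1-\delta/2$, its error is at most $\eta=\sqrt{2/(\delta|S|)}$.

Run Section 4 on the empirical distribution, using pseudoinverses to solve linear systems and to project onto kernels. Store a map known on a subspace as its composition with the projection onto that subspace. For probe maps, composing with the projection onto $U$ only adds bounded combinations of the rows of $R_2,R_3$ to the other rows. It therefore preserves good conditioning.

Couple this run to an exact run. Both obtain their Gaussians by projecting the same standard Gaussians of $V$. Whenever an orthonormal basis is chosen, the exact run takes a valid one nearest to the empirical choice. These choices do not depend on future Gaussians, so Lemmas 3 and 4 apply. There are polynomially many draws, and with probability at least $1-\delta/2$ all the conditioning claims about the exact run hold.

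The initial bases of the two runs differ by a bounded multiple of $\eta^{1/4}$. The subsequent computation has depth depending only on $f$, since different words, categories and shapes in one round are treated in parallel. Each operation is one of the following:

- a sum of polynomially many products, each of a constant number of bounded quantities;
- the pseudoinverse of a well-conditioned matrix;
- a basis for the column space of a matrix $DA$ from Step 2.

Each multiplies a sufficiently small error by a bounded factor. So in the original coordinates the output is $T+E$, where the absolute entries of $E$ for any one parent category sum to at most some $\xi$, a bounded multiple of $\eta^{1/4}$. A polynomial sample makes all intermediate errors small enough and gives $\xi\le\epsilon/(2L)$, where we may assume $\epsilon\le1$.

Finally, follow a derivation for $L$ steps, rewriting pending categories in a fixed order and idling with weight one once none remains. The total weight of these histories is one under $T$, and at most $(1+\xi)^L$ under $T+|E|$. For each history, the error in its weight under $T+E$ is at most the increase in its weight under $T+|E|$. Every sentence of length at most $L$ is finished within $L$ steps. The sum in the theorem is therefore at most $(1+\xi)^L-1\le\epsilon$. ∎

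The theorem yields an unsupervised parser. Let $q(w,I)$ be the probability, given $w$, that the set of positions $I$ is a phrase.

**Corollary 7** *Under the conditions of Theorem 1, with polynomial resources and probability at least $1-\delta$, we obtain a polynomial-time computable $\widehat q$ with values in $[0,1]$ such that*

$$\sum_{|w|\le L}P(w)\sum_I|\widehat q(w,I)-q(w,I)|\le\epsilon.$$

*On sentences of length at most $L$, the rule that selects $I$ when $\widehat q(w,I)>1/2$ makes in expectation at most $2\epsilon$ more errors (missed plus spurious phrases) than the best rule that knows the grammar.*

*Proof.* Let $\widehat a=\sum_{t\ni I}\widehat P(w,t)$ and $\widehat b=\sum_t\widehat P(w,t)$, and let $a,b$ be their true values. Both are computed by inside–outside dynamic programming over the at most $L^{2f}$ sets of fan-out at most $f$. Let $\widehat q$ be $\widehat a/\widehat b$ clipped to $[0,1]$, or zero if $\widehat b\le0$. In each case

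$$|b\,\widehat q-a|\le|\widehat a-a|+|\widehat b-b|\le2\sum_t|\widehat P(w,t)-P(w,t)|.$$

Apply Theorem 1 with accuracy $\epsilon/(2L^{2f})$. When $q$ and $\widehat q$ lead to different decisions, the excess error is $|2q-1|\le2|\widehat q-q|$. ∎

This returns us to co-training. Weighting each set $I$ by $\widehat q(w,I)$ estimates the expected count of any event involving a true phrase and its context, with bias at most $\epsilon$ on sentences of length at most $L$. In particular, agreement between phrase rules and context rules can be measured without any brackets.

## 6 Perturbed Grammars

Start with any grammar, padded with unused categories so that each fan-out has $m\ge8$. Add an independent uniform number from $[0,\rho]$ to the probability of every pair and attachment rule, where $0<\rho\le1$. Then renormalize each category.

**Corollary 8** *If $n\ge1300f^2m$, then with probability at least $1-\delta$ the perturbed grammar is $\sigma$-nondegenerate, with $1/\sigma$ polynomial in $n,1/\rho,1/\delta$. Theorem 1 and Corollary 7 then apply to it.*

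*Proof.* Renormalizing divides the rules of each category by a number between $1$ and $1+2n^2$. This amounts to rescaling the rows of the $Z_s$ and the entries of $y$, which preserves rank. So it suffices to prove the conditions before renormalizing.

For (N1), fix a unit $Z$. It has at most $n^2$ entries, so one has size at least $1/n$. The $n$ coordinates of $\sum_s\langle Z_s,T_s(\cdot)\rangle$ involve disjoint perturbations. They are therefore independent, with densities at most $n/\rho$. Apply Lemma 3 with $p=99f^2m$ and $\kappa=\rho/(2n)$.

For (N2), fix a unit $y$ and a unit $x$ supported on the first $400f^2m$ words. As $u$ ranges over the other words, the numbers $y\cdot Q(x,u)$ involve disjoint perturbations, each with the unit coefficient vector $y\otimes x$. So there are at least $900f^2m$ independent coordinates with densities at most $n/\rho$. Apply Lemma 3 to the set of all $y\otimes x$, with $p=404f^2m$. For every unit $y$, the form $y\cdot Q$ is then bounded below on a subspace of dimension $400f^2m$, as required. ∎

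## 7 Future Directions

We have shown that raw text can supply the phrases that co-training takes as given. Several limitations remain. Condition (N1) requires every attachment shape to be richly represented, which sparse hand-written grammars do not satisfy. Condition (N2) requires more word classes than phrase categories. It thus excludes the model of Hsu, Kakade and Liang in which the same states both emit and branch. The degree of our polynomial grows with $f$, and the algorithm discards long sentences. A natural next step is to obtain the same guarantee for sparse grammars, using statistics gathered from sentences of all lengths.

**Literature cited**

Bailly, R., Carreras, X., Luque, F. & Quattoni, A. (2013) Unsupervised spectral learning of WCFG as low-rank matrix completion. *EMNLP*.

Bhaskara, A., Charikar, M., Moitra, A. & Vijayaraghavan, A. (2014) Smoothed analysis of tensor decompositions. *STOC*.

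Blasiak, J., Church, T., Cohn, H., Grochow, J., Naslund, E., Sawin, W. & Umans, C. (2017) On cap sets and the group-theoretic approach to matrix multiplication. *Discrete Analysis*.

Bürgisser, P., Garg, A., Oliveira, R., Walter, M. & Wigderson, A. (2018) Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *ITCS*.

Clark, A. (2006) PAC-learning unambiguous NTS languages. *ICGI*.

Clark, A. (2021) Strong learning of some probabilistic multiple context-free grammars. *Mathematics of Language*.

Clark, A. & Fijalkow, N. (2020) Consistent unsupervised estimators for anchored PCFGs. *TACL*.

Cohen, S., Stratos, K., Collins, M., Foster, D. & Ungar, L. (2012) Spectral learning of latent-variable PCFGs. *ACL*.

Dasgupta, S., Littman, M. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS*.

Derksen, H. (2022) The G-stable rank for tensors and the cap set problem. *Algebra & Number Theory*.

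Hsu, D., Kakade, S. & Liang, P. (2012) Identifiability and unmixing of latent parse trees. *NIPS*.

Hsu, D., Kakade, S. & Zhang, T. (2009) A spectral algorithm for learning hidden Markov models. *COLT*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. & Sellie, L. (1994) On the learnability of discrete distributions. *STOC*.

Lari, K. & Young, S. (1990) The estimation of stochastic context-free grammars using the inside-outside algorithm. *Computer Speech and Language*.

Mossel, E. & Roch, S. (2005) Learning nonsingular phylogenies and hidden Markov models. *STOC*.

Parley, J., Cagnetta, F. & Wyart, M. (2026) Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

Seki, H., Matsumura, T., Fujii, M. & Kasami, T. (1991) On multiple context-free grammars. *Theoretical Computer Science*.

Shieber, S. (1985) Evidence against the context-freeness of natural language. *Linguistics and Philosophy*.

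Stewart, G. & Sun, J. (1990) *Matrix perturbation theory*. Academic Press.

Vijay-Shanker, K., Weir, D. & Joshi, A. (1987) Characterizing structural descriptions produced by various grammatical formalisms. *ACL*.

Yang, S., Levy, R. & Kim, Y. (2023) Unsupervised discontinuous constituency parsing with mildly context-sensitive grammars. *ACL*.

Yoshinaka, R. (2011) Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. *Theoretical Computer Science*.
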